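# Closed-form accuracy and the optimal value of k for nearest neighbor learning in Boolean domains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a tractable average-case analysis of the k-nearest neighbor classifier (k-NN). Okamoto and Yugami expressed its expected accuracy on m-of-n concepts as an eightfold sum, and asked for an analysis that scales to large domains and covers more targets. We derive a closed form for general Boolean targets, with attribute and class noise, whose error vanishes as the number of irrelevant attributes grows. Outside explicitly described exceptional cases, the convergence is uniform in k and in the number N of training instances. For majority concepts, we prove that the optimal k is $(0.2702\ldots+o(1))N$ whenever N and the number of attributes both grow, at any relative rate. We also obtain the exact constant in the linear storage requirement of the optimal k-NN on these concepts, and the exact exponent in the exponential requirement for fixed k.

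*Keywords:* k-Nearest neighbor classifier; Average-case analysis; Irrelevant attributes; Learning curve; Optimal value of k

## 1. Introduction

The k-nearest neighbor classifier labels a test instance by a vote among the k closest training instances. Its user must decide how many instances to store and how large k should be. Both decisions depend on the domain, and especially on how many attributes are irrelevant.

Much of the theory of k-NN holds the dimension $d$ fixed and lets the training size $N$ grow. Cover and Hart [3] bounded the limiting error, and Psaltis et al. [14] expanded the error around its limit. Hall et al. [5] and Samworth [15] determined the optimal number of neighbors, of order $N^{4/(d+4)}$, for smooth densities. Chaudhuri and Dasgupta [2] gave finite-sample bounds in general metric spaces. These results do not determine the accuracy in a Boolean domain with many attributes.

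Average-case analysis computes the accuracy itself in a specified domain. Langley and Iba [7] treated 1-NN on conjunctions, and Okamoto and Satoh [10] treated k-NN on threshold functions. Okamoto and Yugami treated 1-NN on arbitrary targets [11], and k-NN on m-of-n concepts with irrelevant attributes and noise [12]. The main result of [12] is an exact formula with eight nested sums, five of which grow with $N$ or $k$. Plots for small majority concepts suggested three laws:

- The storage needed by 1-NN is exponential in the number of irrelevant attributes.
- The storage needed by the optimal k-NN is linear in that number.
- The optimal $k$ is linear in $N$ and insensitive to irrelevant attributes and noise.

These laws were not proved. Tractability and the extension to other targets were left as open problems.

Normal approximations made the analysis of the naive Bayesian classifier tractable [8]. For nearest neighbors, the closest high-dimensional calculation we know is that of Bouten and Van den Broeck [1]. They computed the generalization error for a perceptron target, including the limit of infinite dimension, and found the Hebb rule best in a family that contains k-NN. Our Eq. (8) is a Boolean counterpart of their setting. Only the abstract of [1] was available to us, and we claim no priority for that special curve or its maximization over $k/N$.

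In this paper, we address both problems of [12] and prove sharp asymptotic forms of all three laws. First, in the noise-free domain, we reduce the exact accuracy for any target to a one-dimensional integral for each test instance. Our main result, Theorem 5, evaluates this integral by one closed form that covers bounded, polynomial and exponential training sizes. Theorem 6 also allows the number of relevant attributes to grow. From this analysis we derive the storage requirements and locate the optimal $k$ (Theorem 9).

Next, we carry the analysis over to the noisy domain. For majority concepts, noise in the training set multiplies the required storage by an explicit factor and leaves the optimal ratio $k/N$ unchanged. We close with the cases that remain open. The longer proofs are in the appendices.

## 2. Problem description

We use the model of [12], with values $\pm1$ and a general target. An instance has $n$ relevant and $l$ irrelevant attributes, all independent. The target is any nonconstant function $f:\{\pm1\}^n\to\{\pm1\}$ of the relevant attributes. It is *balanced* if $\mathbb Ef=0$. The m-of-n concept is positive when at least $m$ relevant attributes equal $+1$. By a *majority concept* we mean the case of odd $n$, $m=(n+1)/2$ and $p=\frac12$.

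The classifier stores $N$ independent instances and uses the Hamming distance. Ties in distance and in the vote are broken uniformly at random. The expected accuracy $\mathscr A$ is the probability that an independent test instance is classified correctly.

**Table 1.** Domain characteristics

| Symbol | Meaning |
|---|---|
| $N$, $k$ | Numbers of training instances and neighbors, $1\le k\le N$ |
| $n$, $l$, $d$ | Numbers of relevant, irrelevant and all attributes |
| $p,q\in(0,1)$ | Probability of $+1$ for a relevant and an irrelevant attribute |
| $\sigma_r,\sigma_i,\sigma_c$ | Rates of relevant attribute, irrelevant attribute and class noise |

Our formulas use three functions. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Definition 1.** For $|\mu|\le1$, $M_k(\mu)$ is the probability that $k$ independent $\pm1$ votes of mean $\mu$ elect $+1$, a tie being settled by a fair coin.

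**Definition 2.** For $0<t<1$, let $S(t)=\varphi(\Phi^{-1}(t))/\sqrt t$. By continuity, $S(0)=S(1)=0$.

The second derivative of $\ln S(\Phi(u))^2$ is $-1-\operatorname{Var}(Z\mid Z\le u)<0$, where $Z$ is standard normal. Hence $S$ has a unique maximizer $\kappa_*=\Phi(u)$, given by $2u\Phi(u)+\varphi(u)=0$. Numerically,
$$\kappa_*=0.2702\ldots,\qquad S_*=S(\kappa_*)=0.6363\ldots.$$
The same maximization underlies Kelley's 27% rule for choosing extreme groups in psychometrics [6].

**Definition 3.** For $0\le\rho\le1$, let
$$K(\pi,\rho)=\frac{\pi\rho\ln\rho}{1-\pi+\pi\rho}-\ln(1-\pi+\pi\rho),\qquad I(\rho)=qK(1-q,\rho)+(1-q)K(q,\rho).$$

Since
$$\frac{\partial K}{\partial\rho}=\frac{\pi(1-\pi)\ln\rho}{(1-\pi+\pi\rho)^2},\tag{1}$$
the function $I$ decreases strictly to $I(1)=0$.

When $p=\frac12$, we also use the Fourier expansion [9]. Let $f_i$ be the part of $f$ of degree $i$, and let $W_i=\mathbb Ef_i^2$, so that $\sum_iW_i=1$. The function $\Gamma_\theta f=\sum_i\theta^if_i$ is the mean of $f$ after each attribute is flipped with probability $(1-\theta)/2$. For a majority concept, the even parts vanish and
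$$f_1(a)=\gamma\sum_ia_i,\qquad \gamma=2^{1-n}\binom{n-1}{(n-1)/2},\qquad \tfrac12\le W_1=n\gamma^2\le1,\qquad W_n=\gamma^2.$$
In this case $\Gamma_\theta f$ has the sign of $f$ for $0<\theta\le1$, because for $\theta<1$ it is an odd, strictly increasing function of $\sum_ia_i$.

## 3. Analysis in a noise-free domain

We first compute the expected accuracy, and then use it to predict the behavior of k-NN.

### 3.1. Expected accuracy

Fix a test instance $\tau=(a,b)$ with relevant part $a$ and irrelevant part $b$. Let $P_k(\tau)$ be the probability that k-NN classifies it as positive. For a random training instance, let $Y$ be its label, and let $R$ and $D$ be its distances from $\tau$ in the relevant and irrelevant attributes. Put
$$F_j=\Pr(R+D\le j),\qquad \eta_j=\mathbb E[Y\mid R+D=j].$$
Define $\eta(t)=\eta_j$ for $F_{j-1}<t\le F_j$, and $\mu(t)=t^{-1}\int_0^t\eta$.

To a training instance at distance $j$, attach an independent number $U$ that is uniform on $(F_{j-1},F_j]$. Then $U$ is uniform on $(0,1]$ and $\mathbb E[Y\mid U]=\eta(U)$. Sorting by $U$ is the same as sorting by distance with random tie-breaking.

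Let $T$ be the $(k+1)$th smallest of the $N$ values of $U$, with $T=1$ if $k=N$. Given $T$, the $k$ neighbors, in random order, are independent draws conditioned on $U<T$. Their labels therefore have mean $\mu(T)$. This standard conditioning (see [2]) proves the following.

**Claim 4.** *For every target,*
$$P_k(\tau)=\mathbb E\,M_k(\mu(T)),\qquad \mathscr A=\mathbb E_\tau\mathbb E_T\,M_k\big(f(a)\mu(T)\big),\tag{2}$$
*where $T$ has the $\mathrm{Beta}(k+1,N-k)$ distribution if $k<N$.*

We now eliminate the integral and the dependence on $b$. When $l$ is large, the neighbors behave like draws from the instance distribution reweighted by $\rho^R$, for a single number $\rho$. The mean label under this reweighting is the rational function
$$\psi_a(\rho)=\frac{\mathbb E[Y\rho^R]}{\mathbb E[\rho^R]}.\tag{3}$$
The appropriate $\rho\in[0,1]$ is the solution of
$$I(\rho)=\min\left\{\frac{N\,S(k/N)^2}{2kl},\ I(0)\right\}.\tag{4}$$

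Note that $\psi_a(1)=\mathbb EY$ and $\psi_a'(1)=\operatorname{Cov}(Y,R)$. Call the target *regular* if there is no $a$ for which both vanish. Every unbalanced target is regular. So is every m-of-n concept with odd $n$, since $\psi_a'(1)$ is then a nonzero multiple of $\sum_ia_i$. For a regular target, let $\mathcal Z$ be the finite set of points of $[0,1)$ at which some $\psi_a$ vanishes.

**Theorem 5.** *Fix $n,f,p,q$ and $\varepsilon>0$, and let $\rho$ be given by Eq. (4). As $l\to\infty$,*
$$\mathscr A=\mathbb E_a\,M_k\big(f(a)\psi_a(\rho)\big)+o(1),\tag{5}$$
*uniformly over all pairs $(N,k)$ for which one of the following holds:*

(i) *$k\le1/\varepsilon$;*

(ii) *the target is regular, $k\le(1-\varepsilon)N$, and no point of $\mathcal Z$ is within $\varepsilon$ of $\rho$.*

For a majority concept, $\psi_a(\rho)=\Gamma_\theta f(a)$ with $\theta=(1-\rho)/(1+\rho)$, so $\mathcal Z$ is empty. Eq. (5) then holds uniformly over all $N$ and all $k\le(1-\varepsilon)N$.

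For an m-of-n concept and a vector $a$ with $x$ positive entries,
$$\psi_a(\rho)=2\Pr\left\{\mathrm{Bin}\Big(x,\frac{p}{p+(1-p)\rho}\Big)+\mathrm{Bin}\Big(n-x,\frac{p\rho}{p\rho+1-p}\Big)\ge m\right\}-1,$$
with independent binomial variables. Thus Eq. (5) is a weighted sum of $n+1$ values of $M_k$, an incomplete beta function, however large $N$, $k$ and $l$ are.

Under the uniform distribution, the target may also vary with the dimension, and two irrelevant attributes suffice.

**Theorem 6.** *Let $p=q=\frac12$ and $l\ge2$, and let $f$ be balanced. As $\min(N,d)\to\infty$,*
$$\mathscr A=\mathbb E_a\,\Phi\Big(f(a)f_1(a)\,S(k/N)\sqrt{N/d}\Big)+o\big(\sqrt{N/d}\big),\tag{6}$$
*uniformly in $n$, $l$, $f$ and $1\le k\le N$.*

### 3.2. Predicted behavior

We now derive the three laws observed in [12], together with their constants.

#### 3.2.1. Learning curve

For $p=\frac12$ and $k=1$, Eq. (5) reads $\mathscr A=\frac12+\frac12\sum_iW_i\theta^i+o(1)$ with $\theta=(1-\rho)/(1+\rho)$. The whole learning curve of 1-NN is therefore determined by the noise stability of the target. For the optimal k-NN, put $v=n+4lq(1-q)$.

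**Corollary 7.** *Let $f$ be a majority concept. Suppose that $n$ and $q$ are fixed, or that $q=\frac12$ and $l\ge2$. If $d\to\infty$ and $N=O(d)$, then*
$$\max_k\mathscr A=\mathbb E_a\,\Phi\Big(S_*|f_1(a)|\sqrt{N/v}\Big)+o(1).\tag{7}$$

If $q=\frac12$ and $n\to\infty$, then $f_1$ is asymptotically normal with variance $2/\pi$, and Eq. (7) becomes
$$\max_k\mathscr A=\frac12+\frac1\pi\arctan\left(S_*\sqrt{\frac{2N}{\pi d}}\right)+o(1).\tag{8}$$

#### 3.2.2. Storage requirement

Let $N_k(\alpha)$ be the least $N$ at which k-NN has accuracy at least $\alpha$, and let $N_{\rm opt}(\alpha)=\min_kN_k(\alpha)$. Write $B_k(\rho)=\mathbb E_aM_k(f(a)\psi_a(\rho))$. This is a rational function with $B_k(0)=1>B_k(1)$.

**Corollary 8.** *Fix $n,f,p,q,\alpha$, and let $l\to\infty$.*

(a) *For a majority concept and $\frac12<\alpha<1$, define $z_\alpha$ by $\mathbb E\,\Phi(z_\alpha|f_1|)=\alpha$. Then*
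$$N_{\rm opt}(\alpha)\sim4q(1-q)(z_\alpha/S_*)^2\,l.$$

(b) *Let $k$ be fixed and $B_k(1)<\alpha<1$. Let $\rho_\alpha$ be the largest solution of $B_k(\rho)=\alpha$ in $[0,1]$. If $B_k'(\rho_\alpha)\ne0$, which excludes only finitely many $\alpha$, then*
$$N_k(\alpha)=\exp\{(I(\rho_\alpha)+o(1))\,l\}.$$

(c) *Let $f$ be unbalanced and $1-\frac12\min_a\Pr(a)<\alpha<1$. Let $\rho_-$ and $\rho_+$ be the suprema of the $\rho\in[0,1]$ at which $\min_af(a)\psi_a(\rho)$ is positive and nonnegative, respectively. Then $I(\rho_+)>0$ and*
$$I(\rho_+)-o(1)\le l^{-1}\ln N_{\rm opt}(\alpha)\le I(\rho_-)+o(1).$$

Fig. 4 of [12] concerns the 2-of-3 concept with $p=q=\frac12$. For 90% accuracy, the optimal k-NN needs asymptotically about $12.2\,l$ instances, while the exponent for 1-NN is $I(\rho_\alpha)\approx0.44$.

Part (c) shows that the linear law does not extend to unbalanced concepts. For a conjunction with $p^n<\frac12$, the two bounds coincide, with $\rho_\pm=(2^{1/n}-1)p/(1-p)$. For the 3-of-3 concept with $p=q=\frac12$, the exponent is about $0.184$ even with the best $k$.

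#### 3.2.3. Optimal value of k

Let $k_{\rm opt}$ be any maximizer of the exact accuracy over $1\le k\le N$.

**Theorem 9.** *As $\min(N,d)\to\infty$,*
$$k_{\rm opt}/N\to\kappa_*=0.2702\ldots$$
*in each of the following cases:*

(a) *$n,f,p,q$ are fixed, $f$ is balanced, and $f(a)\psi_a'(1)<0$ for every $a$. This includes all majority concepts.*

(b) *$q=\frac12$, $l\ge2$, and $f$ is a majority concept, with $n$ and $l$ varying arbitrarily.*

(c) *$p=q=\frac12$, $l\ge2$, $N\le4d$, and $f$ varies over balanced targets with $W_1$ bounded away from zero.*

Cases (a) and (b) impose no relation between $N$ and $d$. They include the range where all accuracies tend to $\frac12$, and the range where the competing error rates are exponentially small. An additive $o(1)$ approximation cannot locate the optimum there, so the proof estimates $\Phi^{-1}(P_k)$ instead.

As an illustration, [12] reports $k_{\rm opt}=9$ for the 3-of-5 concept with $l=2$ and $N=32$, while $32\kappa_*\approx8.6$.

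## 4. Analysis in a noisy domain

Noise independently flips each relevant attribute, irrelevant attribute and label of a training instance, at the fixed rates $\sigma_r,\sigma_i,\sigma_c$. The test instance has its own fixed rates $\sigma_r^*,\sigma_i^*,\sigma_c^*$. This covers all three settings of [12].

### 4.1. Expected accuracy

Now $\tau,Y,R,D$ denote values after noise, and $Y^*$ is the label of the test instance. Regularity, $\psi_a$ and $\mathcal Z$ are defined from these variables. Let $q'=q(1-\sigma_i)+(1-q)\sigma_i$, define $q^*$ likewise from $\sigma_i^*$, and put
$$I(\rho)=q^*K(1-q',\rho)+(1-q^*)K(q',\rho).$$
Finally, let $\beta=(1-2\sigma_r)(1-2\sigma_c)$ and $\beta^*=(1-2\sigma_r^*)(1-2\sigma_c^*)$.

**Claim 10.** *With these definitions, Claim 4 and Theorems 5 and 6 hold in the noisy domain, with $Y^*$ in place of $f(a)$ and $\beta f_1$ in place of $f_1$. The expectations then include $Y^*$.*

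### 4.2. Predicted behavior

The next claim quantifies the cost of noise and confirms that the optimal $k$ is insensitive to it.

**Claim 11.** *Assume $\sigma_r,\sigma_c,\sigma_r^*,\sigma_c^*<\frac12$.*

(a) *The limit $k_{\rm opt}/N\to\kappa_*$ holds for majority concepts in cases (a) and (b) of Theorem 9. It holds in case (c) with the bound on $N$ replaced by $N\le4(\beta^*/\beta)^2d$.*

(b) *If only training instances are noisy, then in the setting of Corollary 8(a),*
$$N_{\rm opt}(\alpha)\sim4q'(1-q')\left(\frac{z_\alpha}{\beta S_*}\right)^2l.$$

## 5. Concluding remarks

We have reduced the average-case analysis of k-NN to a closed form. The training size and the irrelevant attributes enter it only through the number $\rho$. The analysis proves the storage laws observed in [12] for majority concepts, and shows that the optimal classifier for these concepts consults about 27% of the training set.

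Several questions remain. Our error terms come without explicit rates. For unbounded $k$, Theorem 5 excludes irregular targets, values of $\rho$ near $\mathcal Z$, and ratios $k/N$ near 1. Growing $n$ has been treated only under the uniform distribution.

## Appendix A. Two lemmas on voting

The appendices work in the noisy domain, so they also prove Claims 10 and 11. The proof of Claim 4 needs no change. For a training instance $\xi$, put $g(\xi)=\mathbb E[Y\mid\xi]$, and put $g^*(a)=\mathbb E[Y^*\mid a]$. Then
$$\mathscr A=\tfrac12+\mathbb E\big[g^*(a)(P_k(\tau)-\tfrac12)\big].\tag{A.1}$$
Without noise, $g=g^*=f$. For $p=\frac12$, we have $g=(1-2\sigma_c)\Gamma_{1-2\sigma_r}f$, and similarly for $g^*$.

The letters $c,C$ denote positive constants, and $\|\cdot\|$ is the norm of $L^2(0,1)$. We use the facts
$$\mathbb E[1/T]=N/k,\qquad \mathbb ET\le2k/N,\qquad \Pr(T\ge t)\ge(1-t)^N.\tag{A.2}$$
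Also, if $N\to\infty$ and $k/N\to\kappa$, Hoeffding's inequality gives $\Pr(|T-\kappa|>\zeta)\le e^{-cN}$ eventually, for each fixed $\zeta>0$.

The first lemma is a version of Wallace's bounds for Student's distribution [16].

**Lemma 12.** *The function $M_k$ is increasing, is concave on $[0,1]$, and satisfies $M_k(-\mu)=1-M_k(\mu)$. For $0\le\mu<1$ and $w=\sqrt{-\ln(1-\mu^2)}$,*
$$\Phi(w\sqrt{k-1})\le M_k(\mu)\le\Phi(w\sqrt{k+1}).\tag{A.3}$$
*Consequently:*

(i) *$M_k$ is $\sqrt k$-Lipschitz;*

(ii) *$|M_k(\lambda\mu)-M_k(\mu)|\le|\lambda-1|$ whenever $\lambda\ge0$ and both terms are defined;*

(iii) *$\Phi^{-1}(M_k(\mu))=(1+o(1))\mu\sqrt k$ as $k\to\infty$ and $\mu\to0$.*

**Proof.** Discarding a random vote shows that $M_{2j}=M_{2j-1}$. For odd $k$, $M_k'(\mu)$ is proportional to $(1-\mu^2)^{(k-1)/2}$, which gives the first assertions.

Still for odd $k$, regard $2M_k-1$ as a distribution function in $w\ge0$. Its density is proportional to
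$$e^{-(k+1)w^2/2}\left(\frac{w^2}{1-e^{-w^2}}\right)^{1/2}=e^{-kw^2/2}\left(\frac{w^2}{e^{w^2}-1}\right)^{1/2}.$$
The first bracket increases in $w$ and the second decreases. Comparing likelihood ratios with the two half-normal laws gives $\Phi(w\sqrt k)\le M_k(\mu)\le\Phi(w\sqrt{k+1})$. This implies (A.3) for all $k$.

Part (i) follows from $M_k'\le M_k'(0)\le\varphi(0)\sqrt{k+1}$, part (ii) from concavity, and part (iii) from (A.3). □

Since $|\mu(t)|\le\|\eta\|/\sqrt t$, part (i) and (A.2) give
$$|P_k-\tfrac12|\le\sqrt N\,\|\eta\|.\tag{A.4}$$

**Lemma 13.** *Consider a sequence of domains and test instances with $N\to\infty$. Suppose that $\|\eta+\delta\Phi^{-1}\|=o(|\delta|)$ for some nonzero $\delta\to0$. Then, uniformly in $1\le k\le N$,*
$$\Phi^{-1}(P_k)=\delta\sqrt N\,\big(S(k/N)+o(1)\big).$$

**Proof.** By symmetry, assume $\delta>0$, and put $z=\delta\sqrt N$. It suffices to treat subsequences on which $k/N\to\kappa$ and $z$ is bounded or tends to infinity. Since $-\int_0^t\Phi^{-1}=\sqrt t\,S(t)$, the Cauchy–Schwarz inequality gives, uniformly in $t$,
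$$\mu(t)=\delta\,\big(S(t)+o(1)\big)/\sqrt t.\tag{A.5}$$

*Case 1: $z$ is bounded.* By (A.2) and (A.5), the variable
$$\sqrt k\,\mu(T)/z=\sqrt{k/(NT)}\,\big(S(T)+o(1)\big)$$
is bounded in $L^2$. It tends to $S(\kappa)$ in probability. For $\kappa=0$, this is because the first factor is tight and $T\to0$. Hence it converges in $L^1$, and Lemma 12(i) gives
$$P_k=M_k\big(zS(\kappa)/\sqrt k\big)+o(z)=\Phi(zS(\kappa))+o(z).$$
The last step is trivial for $\kappa=0$ and uses Lemma 12(iii) otherwise. As $z$ is bounded, the assertion follows.

*Case 2: $z\to\infty$ and $\kappa>0$.* Fix $\varepsilon>0$. By (A.5) and Lemma 12(iii), there is $\zeta>0$ such that, eventually, $M_k(\mu(T))$ lies between the two values $\Phi(z(S(\kappa)\pm\varepsilon))$ whenever $|T-\kappa|\le\zeta$. The complementary event has probability at most $e^{-cN}$, and $N/z^2\to\infty$. Hence $P_k$ eventually lies between the values $\Phi(z(S(\kappa)\pm2\varepsilon))$.

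*Case 3: $z\to\infty$ and $\kappa=0$.* Fix $\varepsilon>0$, and put $t_0=\max\{4\varepsilon^2\delta^2,\,k/(2N)\}$, which tends to 0. The function $S(t)/\sqrt t$ decreases, being the average of $-\Phi^{-1}$ over $(0,t)$. So (A.5) eventually gives, for all $t\ge t_0$,
$$|\mu(t)|\le\varepsilon\delta/\sqrt{t_0}=\min\big\{\tfrac12,\ \varepsilon\delta\sqrt{2N/k}\big\}.$$
For $|\mu|\le\frac12$ we have $w\le1.1|\mu|$. By (A.3), both outcomes of the vote therefore have conditional probability at least $\Phi(-3\varepsilon z)$ when $T\ge t_0$. By (A.2) and Markov's inequality for $1/T$,
$$\Pr(T\ge t_0)\ge\min\{\tfrac12,(1-4\varepsilon^2\delta^2)^N\}.$$
Thus, eventually,
$$\min(P_k,1-P_k)\ge\tfrac12e^{-5\varepsilon^2z^2}\Phi(-3\varepsilon z)\ge\Phi(-5\varepsilon z).$$
Hence $\Phi^{-1}(P_k)=o(z)$, as required. □

Because Lemma 13 holds along every sequence, its conclusion is uniform over any family of test instances on which its hypotheses hold uniformly.

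## Appendix B. Proof of Theorem 5

**Proof.** Fix $a$ and write $\psi=\psi_a$. Since $\Pr(R=0)>0$, this function is smooth on $[0,2]$.

*Step 1: the mean label at each distance.* Given $b$, the distance $D$ is independent of $(R,Y)$. It is a sum of independent indicators with means $\pi_i\in\{q',1-q'\}$, and its variance is $s^2=lq'(1-q')$.

Let $Q_\rho$ be the law of these indicators reweighted by $\rho^D$. They remain independent, and $D$ has mean
$$\nu(\rho)=\sum_i\frac{\pi_i\rho}{1-\pi_i+\pi_i\rho}.$$
We have $\nu(0)=0$ and $\nu'(1)=s^2$. On $[0,2]$, we have $cl\le\nu'\le Cl$ and $|\nu''|\le Cl$. For integers $0\le j\le\nu(2)$, put $\rho_j=\nu^{-1}(j)$.

By Darroch's theorem [4], if a sum of independent indicators has an integer mean, then that integer is a mode. As in Pitman [13], apply this under $Q_{\rho_j}$ and $Q_{\rho_{j-1}}$ to obtain
$$\rho_{j-1}\le\frac{\Pr(D=j-1)}{\Pr(D=j)}\le\rho_j\qquad(1\le j\le\nu(2)).$$
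Hence $\Pr(D=j-r)/\Pr(D=j)=\rho_j^r+O(1/l)$ for $0\le r\le n$. This also holds when $r>j$, since then $\rho_j=O(1/l)$. By Bayes' rule, $\eta_j=\psi(\rho_j)+O(1/l)$. It follows that, for all $0\le j\le d$ and $0\le\rho\le1$,
$$|\eta_j-\psi(\rho)|\le C\,\frac{1+|j-\nu(\rho)|}{l},\tag{B.1}$$
$$\eta_j=\psi(1)+\psi'(1)\frac{j-\nu(1)}{s^2}+O\left(\frac1l+\frac{(j-\nu(1))^2}{l^2}\right).\tag{B.2}$$
For $j>\nu(2)$ both estimates are trivial, because then $j-\nu(1)\ge cl$.

The fourth moment of $R+D-\nu(1)$ is $O(l^2)$, so the remainder in (B.2) has $L^2$ norm $O(1/l)$. The variable $(R+D-\nu(1))/s$ is asymptotically standard normal, and its second moment tends to 1. Its quantile function therefore converges to $\Phi^{-1}$ in $L^2$. Thus, uniformly in $b$,
$$\|\eta-\psi(1)+\delta\Phi^{-1}\|=o(1/s),\qquad\text{where }\delta=-\psi'(1)/s.\tag{B.3}$$

*Step 2: reduction to sequences.* From now on, $\rho$ is given by Eq. (4) and $h=1-\rho$. Call $b$ *typical* if its fraction of positive entries is within $l^{-1/3}$ of $q^*$. This has probability tending to 1.

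Consider a sequence with $l\to\infty$, typical $b$, $\rho\to\bar\rho$ and $k/N\to\kappa$, on which $k$ is bounded or tends to infinity. We show that
$$P_k(\tau)-M_k(\psi(\rho))\to0\tag{B.4}$$
under each of the following conditions:

- (H1) $k$ is bounded;
- (H2) $\psi(\bar\rho)\ne0$;
- (H3) $k\to\infty$, $\bar\rho=1$, $\psi(1)=0\ne\psi'(1)$, and $\kappa<1$.

Every sequence allowed by the theorem has a subsequence of this kind. By (A.1), the theorem follows from (B.4).

*Step 3: the case $\kappa>0$.* By Eq. (1), $lI(1-h)\sim s^2h^2/2$ as $h\to0$. Hence $\bar\rho=1$ and
$$h=(1+o(1))\,S(k/N)\sqrt{N/k}\,/s.$$
By (B.3) and (A.2), $\mu(T)\to\psi(1)$ in probability. Lemma 12(i) now settles (H1), and Lemma 12(ii) settles (H2).

Under (H3) we have $S(\kappa)>0$. By Lemma 13 and Lemma 12(iii), both terms of (B.4) have the form $\Phi((1+o(1))\delta\sqrt N\,S(\kappa))$. Their difference tends to 0.

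*Step 4: the case $\kappa=0$.* Put $L=\ln(N/k)\to\infty$. Let $H(x)=\sum_iK(\pi_i,1-x)$, the relative entropy of $Q_{1-x}$ with respect to $Q_1$. By Eq. (1), $H'(x)\asymp l\ln\frac1{1-x}$. Hence $H(x)\asymp lx^2$ on $[0,1]$ and $H'(x)\ge clx$. For fixed $0<\varepsilon<\frac12$, this gives
$$H((1-\varepsilon)x)\le(1-c\varepsilon)H(x),\qquad H((1+\varepsilon)x)\ge(1+c\varepsilon)H(x),\tag{B.5}$$
whenever the arguments lie in $[0,1]$.

Typicality gives $H(h)\sim lI(\rho)$. Also, $S(t)^2/(2t)\sim\ln(1/t)$ as $t\to0$. Eq. (4) therefore yields
$$H(h)\sim\min\{L,lI(0)\},\qquad lh^2\asymp\min(L,l)\to\infty,\tag{B.6}$$
and $H(h)\sim L$ when $\rho>0$.

Let $V$ be an independent uniform variable on $(0,1)$, and let $X$ be the quantile of $R+D$ at level $TV$. Then $\mu(T)=\mathbb E[\eta_X\mid T]$ and $\Pr(X\le j)=\Pr(TV\le F_j)$. By (A.2), $\ln(TV)+L$ is tight. We claim that
$$\frac{X-\nu(\rho)}{lh}\to0\quad\text{in probability}.\tag{B.7}$$

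For the lower bound, suppose first that $\rho\ge\varepsilon h$. Chernoff's bound and (B.5) give
$$\Pr\big(R+D\le\nu(\rho-\varepsilon h)\big)\le e^{-H((1+\varepsilon)h)}=o(e^{-L}).$$
So $X\ge\nu(\rho)-C\varepsilon lh$ with probability tending to 1. If $\rho<\varepsilon h$, the same inequality follows from $X\ge0$.

For the upper bound, let $G=\{D\le\nu(\rho+2\varepsilon h)-n\}$. Since $lh/\sqrt l\to\infty$, Chebyshev's inequality gives $Q_{\rho+\varepsilon h}(G)\to1$. The data processing inequality for relative entropy gives
$$Q_{\rho+\varepsilon h}(G)\,\ln\frac1{\Pr(G)}\le H((1-\varepsilon)h)+\ln2.$$
By (B.5) and (B.6), $e^L\Pr(G)\to\infty$. As $R\le n$, we get $X\le\nu(\rho)+C\varepsilon lh$ with probability tending to 1. This proves (B.7).

Next, by Hoeffding's inequality, the $t$-quantile of $R+D$ is within $n+\sqrt{-l\ln(t(1-t))}$ of $\nu(1)$. Moreover, $-\mathbb E\ln(TV)\le L+1$ by (A.2) and Jensen's inequality, and $-\mathbb E\ln(1-TV)\le1$. Since also $0\le X\le d$,
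$$\mathbb E(X-\nu(1))^2\le C\min(lL,l^2)\le Cl^2h^2.$$
As $|\nu(1)-\nu(\rho)|\le Clh$, the variable in (B.7) is bounded in $L^2$. It therefore tends to 0 in $L^1$, and (B.1) gives
$$\mathbb E|\mu(T)-\psi(\rho)|=o(h).$$

Under (H1), Lemma 12(i) gives (B.4). Under (H2) or (H3), we eventually have $|\psi(\rho)|\ge ch$. Then $\mu(T)/\psi(\rho)\to1$ in probability, and Lemma 12(ii) gives (B.4). □

## Appendix C. Proof of Theorem 6

**Proof.** Here $\xi$ and $\tau$ are uniform on $\{\pm1\}^d$. Let $\omega$ be their coordinatewise product, so that their distance $j$ is the number of negative entries of $\omega$. The elementary symmetric polynomials $e_i(\omega)$ are orthogonal, with $\mathbb Ee_i^2=\binom di$. Given $j$, every monomial of degree $i$ in $\omega$ has mean $e_i/\binom di$.

Expanding $g$ into its homogeneous parts $g_i$ therefore gives
$$\eta_j=\sum_{i=1}^ng_i(\tau)\,e_i\Big/\binom di,\qquad g_1=\beta f_1,\qquad e_1=d-2j.$$
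Put
$$\delta=\frac{g_1(\tau)}{\sqrt d},\qquad \Delta^2=\sum_{i=2}^n g_i(\tau)^2\Big/\binom di.$$
The quantile function of $(2j-d)/\sqrt d$ converges to $\Phi^{-1}$ in $L^2$. By orthogonality,
$$\|\eta\|\le|\delta|+\Delta,\qquad\|\eta+\delta\Phi^{-1}\|\le o(|\delta|)+\Delta,\tag{C.1}$$
uniformly in $f$ and $\tau$. Since $n\le d-2$, we have $\mathbb E_\tau\Delta^2\le1/\binom d2$. Also $\mathbb Eg_1^2\le1$.

Call $\tau$ *good* if $d^{-1/4}\le|g_1(\tau)|\le d^{1/4}$ and $\Delta\le d^{-7/8}$. Lemma 13 applies uniformly to good $\tau$, and gives
$$P_k(\tau)=\Phi\big(\delta\sqrt N\,S(k/N)\big)+o(|\delta|\sqrt N).$$
The mean of the error term is $o(\sqrt{N/d})$.

For the other $\tau$, both $P_k(\tau)$ and its approximation are within $\sqrt N(|\delta|+\Delta)$ of $\frac12$, by (A.4). By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E[|\delta|+\Delta;\ \tau\text{ not good}]\le d^{-3/4}+d^{-1/2}\Pr\big(|g_1|>d^{1/4}\text{ or }\Delta>d^{-7/8}\big)^{1/2}+\mathbb E\Delta=o(d^{-1/2}).$$
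Substitution in (A.1) completes the proof. □

## Appendix D. Proof of Corollaries 7 and 8

**Proof.** For a fixed majority concept, $\psi_a(1)=0$ and $\psi_a'(1)=-\beta f_1(a)/2$. By (B.3) and Lemma 13, when $N\to\infty$, $N=O(l)$ and the test instance is noise-free,
$$\mathscr A=\mathbb E\,\Phi\left(\frac{\beta|f_1|\,S(k/N)\sqrt N}{2s}\right)+o(1)$$
uniformly in $k$. For varying $n$, Theorem 6 gives the corresponding formula. For bounded $N$, both sides tend to $\frac12$ by (A.4). Maximizing over $k$ proves Corollary 7. Since $\mathbb E\,\Phi(z|f_1|)$ increases continuously and strictly from $\frac12$ to 1, Corollary 8(a) and Claim 11(b) follow.

For the remaining parts, Eq. (4) gives, uniformly in $N$ and $k$,
$$I(\rho)=\min\{l^{-1}\ln(N/k),\,I(0)\}+o(1).\tag{D.1}$$
In part (b), $B_k<\alpha$ on $(\rho_\alpha,1]$, and $B_k>\alpha$ immediately to the left of $\rho_\alpha$. Theorem 5(i) and (D.1) give the assertion.

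In part (c), $\psi_a(0)=f(a)$ and $\psi_a(1)=\mathbb Ef\ne0$. Since $f$ is nonconstant, $0<\rho_-\le\rho_+<1$.

Suppose that $l^{-1}\ln N\le I(\rho_+)-\varepsilon$, with any choice of $k$. Every subsequential limit $\bar\rho$ then exceeds $\rho_+$, so $f(a)\psi_a(\bar\rho)<0$ for some $a$. By (B.4) under (H2), we have $\mathscr A\le1-\frac12\Pr(a)+o(1)<\alpha$ along the subsequence. This proves the lower bound.

Conversely, take $\bar\rho$ arbitrarily close to $\rho_-$ with $\min_af(a)\psi_a(\bar\rho)>0$. For $N=\lceil e^{lI(\bar\rho)}\rceil$ and $k=l$, (D.1) and (B.4) give $\mathscr A\to1$. □

## Appendix E. Proof of Theorem 9

**Proof.** Let $k_0=\lceil\kappa_*N\rceil$, and consider a sequence with $k/N\to\kappa\ne\kappa_*$. It suffices to show that, eventually,
$$\mathscr A(k_0)-\mathscr A(k)=\mathbb E\big[g^*(a)(P_{k_0}(\tau)-P_k(\tau))\big]>0.\tag{E.1}$$

*Case (a).* By (B.3) and Lemma 13, uniformly in $\tau$,
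$$\Phi^{-1}(P_{k_0})-\Phi^{-1}(P_k)=\delta\sqrt N\,\big(S_*-S(\kappa)+o(1)\big).$$
Both $\delta=-\psi_a'(1)/s$ and $g^*(a)$ have the sign of $f(a)$. Hence the integrand in (E.1) is eventually positive for every $\tau$.

*Case (c).* Put $z_1=S(k/N)\sqrt{N/d}$ and $z_2=S(k_0/N)\sqrt{N/d}$, so that eventually $z_2-z_1\ge c\sqrt{N/d}$. By Theorem 6,
$$\mathscr A(k_0)-\mathscr A(k)=\int_{z_1}^{z_2}\mathbb E\big[g^*g_1\,\varphi(zg_1)\big]\,dz+o\big(\sqrt{N/d}\big).\tag{E.2}$$
We have $\mathbb E[g^*g_1]=\beta\beta^*W_1$, $|g^*|\le1$, and $1-e^{-x^2/2}\le|x|/\sqrt2$. The integrand is therefore at least
$$\varphi(0)\,\beta W_1\big(\beta^*-z\beta/\sqrt2\big).$$
This is bounded away from zero, because $z\le2S_*\beta^*/\beta$ and $2S_*<\sqrt2$. Hence (E.1) holds.

*Case (b).* Now $g^*f_1\ge0$ and $\mathbb E[g^*f_1]=\beta^*W_1\ge c_0$, where $c_0=\beta^*/2$. Let
$$\mathcal B=\{\tau: c_0/4\le|f_1(a)|\le4/c_0\}.$$
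Since $\mathbb Ef_1^2\le1$, each of the two omitted ranges contributes at most $c_0/4$ to $\mathbb E[g^*f_1]$. Thus
$$\mathbb E[g^*f_1;\mathcal B]\ge c_0/2,\qquad\mathbb E[|g^*|;\mathcal B]\ge c_0^2/8.\tag{E.3}$$
If $N/d$ is bounded, (E.3) bounds the integrand of (E.2) away from zero, and (E.1) follows. Passing to a subsequence, we may therefore assume $N/d\to\infty$.

Let $\mathrm{err}_k(\tau)$ be the probability that the prediction differs from $f(a)$. Consider first the $\tau$ with $|f_1(a)|\le4/c_0$. They have $|\sum_ia_i|\le C\sqrt n$, and by Stirling's formula each such value of the sum has probability at least $c/\sqrt n$. The quantity $\Delta$ of Appendix C depends only on this sum. Using $W_2=0$, $W_n\le1/n$ and $n\le d-2$, we get
$$\Delta^2\le C\sqrt n\,\mathbb E\Delta^2\le C\sqrt n\left(\binom d3^{-1}+\frac1n\binom d2^{-1}\right)\le\frac{C}{\sqrt n\,d^2}.$$
On the other hand, $c/(nd)\le\delta^2\le C/d$, because $\sum_ia_i$ is odd. Hence $\Delta^2/\delta^2\le C\sqrt n/d\to0$. By (C.1) and Lemma 13, uniformly over these $\tau$,
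$$\mathrm{err}_k=\Phi\big(-|\delta|\sqrt N(S(\kappa)+o(1))\big),\qquad \mathrm{err}_{k_0}=\Phi\big(-|\delta|\sqrt N(S_*+o(1))\big).$$
So eventually $\mathrm{err}_k\ge\mathrm{err}_{k_0}$ for all these $\tau$. On $\mathcal B$, moreover, $|\delta|\sqrt N\to\infty$ uniformly. Hence $\mathrm{err}_k\ge\Lambda\,\mathrm{err}_{k_0}$ on $\mathcal B$, with $\Lambda\to\infty$.

The remaining $\tau$ are handled by monotonicity. We have $t\mu(t)=\mathbb E[g(\xi)\chi(R+D)]$, where $\chi(j)=\Pr(U\le t\mid R+D=j)$ is nonincreasing and does not depend on $\tau$. Changing $a_i$ from $-1$ to $+1$ changes $t\mu(t)$ by
$$\tfrac12\,\mathbb E\big[(g(\xi^+)-g(\xi^-))(\chi(j')-\chi(j'+1))\big].$$
Here $\xi^\pm$ is $\xi$ with its $i$th entry set to $\pm1$, and $j'$ is the distance in the other entries. This change is nonnegative, because $g$ is monotone. By Eq. (2) and symmetry, $\mathrm{err}_{k_0}$ is a nonincreasing function of $|f_1(a)|$.

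Let $\bar e=\min_{\mathcal B}\mathrm{err}_{k_0}>0$. Then $\mathrm{err}_{k_0}\le\bar e$ wherever $|f_1|>4/c_0$. Combining the estimates with (E.3),
$$\mathscr A(k_0)-\mathscr A(k)=\mathbb E\big[|g^*|(\mathrm{err}_k-\mathrm{err}_{k_0})\big]\ge\bar e\left((\Lambda-1)\frac{c_0^2}{8}-1\right),$$
which is eventually positive. □
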